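\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\bJ{\mathbb{J}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\dd{{\rm d}}
\def\bx{\mathbf{x}}
\def\bW{\bar W}
\def\ft{\mathfrak{t}}
\def\fd{\mathfrak{d}}
\def\fh{\mathfrak{h}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{frontmatter}

\title{A sharp discount threshold for strong optimal feedback control of Volterra equations with completely monotone kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

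\begin{abstract}
We consider a discounted control problem for a semilinear stochastic Volterra equation in a Hilbert space. The kernel $a$ is completely monotone, with a singularity of order larger than $1/2$, and the control acts through an additive noise, which may be arbitrarily degenerate. Optimal feedbacks for this problem are known to exist in the weak formulation. Suppose that the running cost and the control coefficient are bounded and Lipschitz, that the minimizer of the Hamiltonian is unique and satisfies a Lipschitz condition, and that the drift has one-sided Lipschitz constant $L$. We prove that the closed loop equation has a pathwise unique strong solution whenever the discount rate satisfies $\lambda\hat a(\lambda)\ge L$. This includes the case of equality, where the value function need not be Lipschitz. The condition is sharp in this class. For every such kernel and every $L>\lambda\hat a(\lambda)$ we construct an infinite dimensional problem, with $C^1$ coefficients and quadratic control cost, which has no optimal control adapted to the noise.
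\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper is concerned with the existence of optimal controls, on a probability space fixed in advance, for the stochastic Volterra equation
\begin{equation}\label{eq:Volterra}
\begin{cases}
\displaystyle\frac{\dd}{\dd t}\int_{-\infty}^t a(t-s)u(s)\,\dd s=Au(t)+f(u(t))\\
\hspace{3.6cm}+\,g\,[\,r(u(t),\gamma(t))+\dot W(t)\,],& t>0,\\
u(t)=u_0(t),& t\le0.
\end{cases}
\end{equation}
The state $u$ lives in a Hilbert space $H$, the kernel $a$ is completely monotone, $A$ generates an analytic semigroup and $f$ is Lipschitz. The noise $W$ is a cylindrical Wiener process in a Hilbert space $\Xi$, the operator $g$ is Hilbert--Schmidt and $r$ is bounded. Given $\lambda>0$ and a bounded function $\ell$, the control $\gamma$ is chosen, with values in a set $\cU$, so as to minimize
\begin{equation}\label{eq:cost}
\bE\int_0^\infty e^{-\lambda t}\ell(u(t),\gamma(t))\,\dd t .
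\end{equation}
The Hamiltonian of the problem is
\begin{equation}\label{eq:ham}
\psi(u,z)=\inf_{\gamma\in\cU}\{\ell(u,\gamma)+z\cdot r(u,\gamma)\},\qquad u\in H,\ z\in\Xi,
\end{equation}
and we suppose that the infimum is attained at a single point $\Gamma(u,z)$.

The problem was introduced by Mastrogiacomo \cite{Mas}; for its finite horizon counterpart see \cite{BCM,CM}. Her main result, Theorem 9.2 in \cite{Mas}, characterizes optimal controls by a feedback law and solves the closed loop equation in the weak sense. It relies on the backward stochastic equations (BSDEs) of Fuhrman and Tessitore \cite{FT04} and Hu and Tessitore \cite{HT}, and assumes that $a$ decays exponentially and that $f$ and $\psi$ are differentiable. The optimal system is produced by Girsanov's theorem. Thus the noise is built from the state, and the question remains whether the minimum is attained when the noise is given.

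Among later contributions, Bolli and de Feo \cite{BdF} construct optimal feedbacks for linear scalar Volterra equations on a finite horizon. Bolli and Fuchs \cite{BF} solve stationary Hamilton--Jacobi--Bellman equations at every discount rate, for linear state equations with a partial smoothing property. Fontana \cite{Fon} treats nonlinear finite dimensional equations with general kernels on a finite horizon, again in the weak formulation.

Our purpose is to find the exact range of discount rates in which the weak synthesis can always be replaced by a strong one. Throughout, the kernel satisfies the singularity condition $\alpha(a)>1/2$ of \cite{Mas}. We assume neither exponential decay nor differentiability, and no nondegeneracy of $g$. Suppose that $\ell$, $r$ and $\Gamma$ are Lipschitz in the sense of Hypothesis \ref{hp:lip}, and let $L$ be a one-sided Lipschitz constant of $A+f$ in the sense of Hypothesis \ref{hp:L}. We prove the following.

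\begin{enumerate}
\item If
\begin{equation}\label{eq:threshold}
\lambda\,\hat a(\lambda)\ge L,
\end{equation}
then on every stochastic basis there is exactly one optimal control. It is adapted to $W$, and the closed loop equation has a pathwise unique strong solution. If moreover the minimum in \eqref{eq:ham} is uniformly quadratic, then on bounded time intervals every $\varepsilon$-optimal control is within $L^2$ distance $O(\varepsilon^{1/2})$ of the optimal one. The rate becomes $\varepsilon^{1/2-o(1)}$ in the case of equality in \eqref{eq:threshold} (Theorem \ref{thm:main}).
\item For every such kernel, and all $\lambda,L$ violating \eqref{eq:threshold}, there is a problem in the same class, with $H$ and $\Xi$ infinite dimensional, for which no control adapted to $W$ is optimal. The same can happen under \eqref{eq:threshold} if $\Gamma$ is merely continuous, which is what \cite{Mas} assumes (Theorem \ref{thm:counter} and Corollary \ref{cor:sharp}).
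\end{enumerate}

For the fractional derivative of order $\rho\in(1/2,1)$, condition \eqref{eq:threshold} reads $\lambda^\rho\ge L$. It holds for all $\lambda>0$ when $L\le0$. Along the way we recover the weak synthesis for every $\lambda>0$, without \eqref{eq:threshold} and without the two Lipschitz hypotheses (Theorem \ref{thm:weak}). That part follows standard lines. We do not study the Hamilton--Jacobi--Bellman equation: the feedback is written through a generalized gradient, in the spirit of \cite{FT05}.

The usual route to strong solutions of coupled forward-backward systems goes through a Lipschitz decoupling field; see Ma, Wu, Zhang and Zhang \cite{MWZZ} and, for path-dependent systems, Hu, Ren and Touzi \cite{HRT}. For coupled systems in Hilbert spaces, with an application to finite horizon control, see Guatteri \cite{Gua}. When the inequality \eqref{eq:threshold} is strict, the value function is Lipschitz and our argument is a version of this method. At equality the value function is in general only log-Lipschitz. We then transfer the difference between two past controls to the future noise, and show that the remainder is small enough to compensate for the logarithm. The compensation works because the order of the singularity of $a$ exceeds $1/2$. Absorbing a perturbation in the noise up to a small remainder is an idea from ergodic theory; see Hairer and Mattingly \cite{HM} and, for Volterra equations, Hamaguchi \cite{Ham}.

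The negative result rests on the mechanism discovered by Tsirelson \cite{Tsi}. Wang and Zhang \cite{WZ} already used his discontinuous path-dependent drift to exhibit a control problem with a weak but no strong optimal control. In our example the coefficients are autonomous $C^1$ Lipschitz functions of the present state. The irregularity of the optimal feedback is created by an instability that is slightly faster than the discount.

Section \ref{sec:not} lists the assumptions and Section \ref{sec:anal} contains the deterministic estimates. Sections \ref{sec:state} and \ref{sec:backward} deal with the forward and the backward equation, and Section \ref{sec:value} with the modulus of continuity of the value function. The synthesis is carried out in Section \ref{sec:synthesis}, and its sharpness is proved in Section \ref{sec:sharp}.

\section{Notations and main assumptions}\label{sec:not}

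The Hilbert spaces $H$ and $\Xi$ are real and separable, and $\Xi$ is identified with its dual. The set $\cU$ is a separable metric space with distance $d\le1$; for a subset of a Hilbert space take $d(\gamma,\gamma')=1\wedge|\gamma-\gamma'|$. We write $*$ for convolution on $[0,\infty)$ and a hat for the Laplace transform, and we set
\[
\Phi(z)=z\,\hat a(z),\qquad \cX=L^2_{\rm loc}([0,\infty);H).
\]
The letters $c,C$ denote positive constants which may depend on $\lambda$ and on the coefficients, but not on the initial datum or on the control.

The first two hypotheses are in force throughout.

\begin{hypothesis}\label{hp:basic}
\begin{enumerate}
\item The kernel $a$ is completely monotone and locally integrable, and there is $\rho\in(1/2,1)$ such that $\Phi(s)\ge cs^\rho$ for $s\ge1$.
\item $A$ generates a strongly continuous analytic semigroup on $H$, the map $f:H\to H$ is Lipschitz, and $g:\Xi\to H$ is Hilbert--Schmidt.
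\item $r:H\times\cU\to\Xi$ and $\ell:H\times\cU\to\R$ are bounded and Borel, and $r$ is Lipschitz in $u$, uniformly in $\gamma$.
\end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{hp:psi}
The function $\psi$ is continuous. The infimum in \eqref{eq:ham} is attained at a unique point $\Gamma(u,z)$, and $\Gamma$ is Borel.
\end{hypothesis}

Since $\Phi$ is increasing, the growth condition on $\Phi$ is equivalent to the finiteness of $\int_1^\infty s^{\rho'-1}\Phi(s)^{-1}\dd s$ for some $\rho'>1/2$. This is the condition $\alpha(a)>1/2$ of \cite{Mas}. Note also that $\psi(\cdot,0)$ is bounded and that $\psi$ is Lipschitz in $z$ with constant $\sup|r|$.

For the strong synthesis we need two more assumptions.

\begin{hypothesis}\label{hp:lip}
The space $\cU$ is complete, $\ell$ and $r$ are Lipschitz on $H\times\cU$, and
\begin{equation}\label{eq:Gammalip}
d(\Gamma(u,z),\Gamma(u',z'))\le C|z-z'|+C(1+|z|)|u-u'| .
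\end{equation}
\end{hypothesis}

\begin{hypothesis}\label{hp:L}
There are real numbers $L_1,L_2$, with sum $L$, and a Lipschitz map $b:H\to\Xi$ such that $f_0=f-gb$ and $A$ satisfy
\[
\langle Aw,w\rangle\le L_1|w|^2,\qquad
\langle f_0(u)-f_0(u'),u-u'\rangle\le L_2|u-u'|^2
\]
for all $w\in D(A)$ and $u,u'\in H$.
\end{hypothesis}

One may take $b=0$. Other choices allow us to disregard instabilities in the directions on which the noise acts. Only for the rates of convergence we shall also use the condition
\begin{equation}\label{eq:growth}
\ell(u,\gamma)+z\cdot r(u,\gamma)-\psi(u,z)\ge c\,d(\gamma,\Gamma(u,z))^2 .
\end{equation}

\begin{rem}\label{rem:convex}
Let $\cU$ be a closed, bounded, convex subset of a Hilbert space. Let $r(u,\gamma)=r_0(u)+r_1(u)\gamma$ with $r_0,r_1$ bounded and Lipschitz. Let $\ell$ be bounded, Lipschitz and strongly convex in $\gamma$ uniformly in $u$, with Lipschitz gradient $\nabla_\gamma\ell$. Then Hypotheses \ref{hp:psi} and \ref{hp:lip} and condition \eqref{eq:growth} follow from the variational inequality for $\Gamma$. No convexity in $u$ is involved.
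\end{rem}

Replacing $(A,f)$ by $(A-mI,f+mI)$ changes neither \eqref{eq:Volterra} nor $L$. We may therefore assume that $A$ generates a bounded analytic semigroup.

\section{The analytical setting}\label{sec:anal}

By Bernstein's theorem $a(t)=\int_{[0,\infty)}e^{-\kappa t}\nu(\dd\kappa)$ for a positive measure $\nu$, so that
\begin{equation}\label{eq:Phi}
\Phi(z)=\int_{[0,\infty)}\frac{z}{z+\kappa}\,\nu(\dd\kappa).
\end{equation}
On $(0,\infty)$ this is a strictly increasing Bernstein function. In particular it is concave, and $e^{-\tau\Phi}$ is completely monotone for every $\tau\ge0$. The arguments of this section belong to the classical theory of resolvents and completely positive kernels \cite{CN,Pru}.

\begin{lem}\label{lem:S}
There is a $C^1$ function $S:(0,\infty)\to L(H)$ with $\hat S(z)=(\Phi(z)-A)^{-1}$ for ${\rm Re}\,z>0$ and
\begin{equation}\label{eq:S}
\|S(t)\|+t\|S'(t)\|\le C(1+t^{\rho-1}).
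\end{equation}
If we set $S=0$ on $(-\infty,0]$, then $\sup_{s\in\R}\int_s^{s+1}\|S(t)\|^2\dd t<\infty$ and
\begin{equation}\label{eq:shift}
\int_0^\infty e^{-\lambda\tau}\|S(\tau+s)-S(\tau-s')\|\,\dd\tau\le C(s+s')^\rho,\qquad s,s'\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Choose $\theta\in(\pi/2,\pi)$ such that $\|(w-A)^{-1}\|\le C/|w|$ for $|\arg w|\le\theta$, and let $|\arg z|\le\theta$. The integrand in \eqref{eq:Phi} has argument between $0$ and $\arg z$, and modulus at least $|z|/(|z|+\kappa)$. Hence $|\arg\Phi(z)|\le\theta$ and $|\Phi(z)|\ge\cos(\theta/2)\Phi(|z|)$. By concavity $\Phi(s)\ge s\Phi(1)$ for $s\le1$. Therefore
\[
\|(\Phi(z)-A)^{-1}\|\le C(|z|^{-1}+|z|^{-\rho}).
\]
Inverting the Laplace transform along the boundary of $\{|\arg z|<\theta,\ |z|>1/t\}$ gives $S$ and \eqref{eq:S}. The $L^2$ bound follows since $\rho>1/2$.

The left side of \eqref{eq:shift} is bounded, so we may assume $\eta=s+s'\le1$. Splitting at $\tau-s'=\eta$, we bound it by
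\[
2\int_0^{2\eta}\|S(t)\|\,\dd t+C\eta\int_\eta^\infty e^{-\lambda t}(t^{-1}+t^{\rho-2})\,\dd t\le C\eta^\rho. \qedhere
\]
\end{proof}

For $\mu\ge0$ let $K_\mu$ be the scalar kernel obtained by taking $H=\R$ and $A=-\mu$, and put $K=K_0$. Since $\hat K_\mu=\int_0^\infty e^{-\tau(\Phi+\mu)}\dd\tau$ is completely monotone, $K_\mu\ge0$. Moreover $a*K=1$. The next lemma describes the unstable scalar equation.

\begin{lem}\label{lem:R}
For $\omega>0$, the function $1/(\Phi(s)-\Phi(\omega))$, $s>\omega$, is the Laplace transform of
\[
R_\omega(t)=c_\omega e^{\omega t}+\tilde R_\omega(t),
\]
where $c_\omega>0$, $\tilde R_\omega$ is completely monotone and $\tilde R_\omega(t)\le C_\omega(1+t^{\rho-1})$.
\end{lem}

\begin{proof}
The quotient
\[
\frac{\Phi(s)-\Phi(\omega)}{s-\omega}=\int\frac{\kappa}{(s+\kappa)(\omega+\kappa)}\,\nu(\dd\kappa)
\]
is a nonzero Stieltjes function. Its reciprocal $\Psi$ is then a complete Bernstein function \cite[Theorem 7.3]{SSV}. This means that $\Psi(s)=q_0+q_1s+\int\frac{s}{s+\kappa}\nu'(\dd\kappa)$ with $q_0,q_1\ge0$ and a positive measure $\nu'$. Thus
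\[
\frac1{\Phi(s)-\Phi(\omega)}=\frac{\Psi(s)}{s-\omega}
=\frac{\Psi(\omega)}{s-\omega}+q_1+\int\frac{\kappa}{(s+\kappa)(\omega+\kappa)}\,\nu'(\dd\kappa).
\]
Letting $s\to\infty$ shows that $q_1=0$, and the decomposition follows with $c_\omega=\Psi(\omega)$. As $\tilde R_\omega$ is nonincreasing, for small $t$ we have $t\tilde R_\omega(t)\le e\hat R_\omega(1/t)\le C_\omega t^\rho$. This gives the bound.
\end{proof}

\begin{lem}\label{lem:comparison}
Assume Hypothesis \ref{hp:L} and let $\omega>0$ satisfy $\Phi(\omega)\ge L$. If $u,u',e\in\cX$ and
$u-u'=e+S*(f_0(u)-f_0(u'))$, then
\[
|u-u'|\le|e|+C\,R_\omega*|e|\qquad\text{a.e.}
\]
\end{lem}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $f_0$. Put
\[
w=u-u'-e,\qquad F=f_0(u'+w)-f_0(u'),\qquad G=f_0(u)-f_0(u'+w).
\]
Then $w=S*(F+G)$ and $|G|\le\Lambda|e|$. For large $m$, let $S_m$ be the function of Lemma \ref{lem:S} associated with $A-mI$, and let $\mu=m-L_1$. The resolvent identity gives $w=S_m*(F+mw+G)$. For unit vectors $h,h'\in H$ the function
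\[
\hat K_\mu(s)-\langle\hat S_m(s)h,h'\rangle=\int_0^\infty e^{-\tau\Phi(s)}e^{-m\tau}\big(e^{L_1\tau}-\langle e^{\tau A}h,h'\rangle\big)\dd\tau
\]
is completely monotone, because $\|e^{\tau A}\|\le e^{L_1\tau}$. Hence $\|S_m(t)\|\le K_\mu(t)$. Moreover
\[
|F+mw|\le(m^2+2mL_2+\Lambda^2)^{1/2}|w|\le\Big(m+L_2+\frac{\Lambda^2}{2m}\Big)|w| .
\]
Since $m+L_2=\mu+L\le\mu+\Phi(\omega)$, we obtain
\[
|w|\le(\mu+\Phi(\omega))\,K_\mu*|w|+K_\mu*\Big(\frac{\Lambda^2}{2m}|w|+|G|\Big).
\]
Taking Laplace transforms shows that $\sum_{j\ge0}(\mu+\Phi(\omega))^jK_\mu^{*(j+1)}=R_\omega$. Iteration therefore gives $|w|\le R_\omega*(\frac{\Lambda^2}{2m}|w|+|G|)$, and we let $m\to\infty$.
\end{proof}

\section{The state equation and the forward equation}\label{sec:state}

A \emph{set-up} is a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions, together with a cylindrical $(\cF_t)$-Wiener process $W$ in $\Xi$. A \emph{control} is a predictable $\cU$-valued process. It is \emph{strong} if it is predictable for the augmented filtration of $W$. A set-up with a control is an \emph{admissible control system} (a.c.s.). Controls, and states, are identified when they agree $\dd t\otimes\PP$-a.e.

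We understand \eqref{eq:Volterra} in the mild form
\begin{gather}
u(t)=x(t)+\int_0^tS(t-s)\big[f(u(s))\,\dd s+g\,\dd\bW(s)\big],\label{eq:state}\\
\bW(t)=W(t)+\int_0^tr(u(s),\gamma(s))\,\dd s.\label{eq:input}
\end{gather}
Here $x$ is the solution of the homogeneous linear equation with history $u_0$. We allow any $x\in\cX$, and denote the cost \eqref{eq:cost} by $\bJ(x,\gamma)$. By Lemma \ref{lem:S}, the stochastic convolution with respect to $W$ has a predictable version with paths in $\cX$. A pathwise contraction argument in $L^2(0,T;H)$, with an exponential weight, then gives a unique predictable solution with paths in $\cX$. It depends continuously on $x$, path by path.

As Markovian state we use the forward curve (compare \cite{VZ})
\begin{equation}\label{eq:curve}
\bx_t(\tau)=x(t+\tau)+\int_0^tS(t+\tau-s)\big[f(u(s))\,\dd s+g\,\dd\bW(s)\big],\qquad\tau\ge0 .
\end{equation}
This $\cX$-valued process is adapted and continuous in probability, and we take a predictable version. After time $t$, the pair $(u,\bx)$ solves the same equations with initial curve $\bx_t$ and input $\bW(t+\cdot)-\bW(t)$.

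\begin{rem}
In terms of the operators of \cite[Theorem 3.4]{Mas}, one has $S(t)=Je^{tB}(I-B)P$ and $x(t)=Je^{tB}Qu_0$. Equations \eqref{eq:state} and \eqref{eq:curve} are obtained by applying $J$ and $Je^{\tau B}$ to the state equation of that paper. In particular $\bx_t$ is a function of the state used there.
\end{rem}

Fix an orthonormal basis of $\Xi$. The \emph{canonical space} is $C([0,\infty);\R^{\mathbb N})$ with Wiener measure. The \emph{forward equation} is \eqref{eq:state}, with $\bW$ equal to the coordinate process of this space.

\begin{rem}\label{rem:transfer}
On an arbitrary set-up let $\bW=W+\int_0^\cdot\theta\,\dd s$, where $\theta$ is predictable and $\int_0^T|\theta|^2\dd s\le c_T$ a.s.\ for every $T$, with deterministic $c_T$. By Girsanov's theorem, $\bW$ is a Wiener process on $[0,T]$ under an equivalent probability. Its law under $\PP$ on $[0,T]$ has a density with respect to Wiener measure, whose $L^2$ norm is bounded in terms of $c_T$. Thus predictable processes defined on the canonical space can be \emph{evaluated at} $\bW$, and the equations they satisfy remain true with $\dd\bW=\dd W+\theta\,\dd t$. By uniqueness, the state of an a.c.s.\ is the solution of the forward equation evaluated at \eqref{eq:input}.
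\end{rem}

\section{The backward equation on an infinite horizon}\label{sec:backward}

On the canonical space, let $u$ solve the forward equation with initial curve $x$, and consider
\begin{equation}\label{eq:bsde}
\dd Y(t)=\big(\lambda Y(t)-\psi(u(t),Z(t))\big)\dd t+Z(t)\,\dd\bW(t),\qquad t\ge0 .
\end{equation}
We use the following result of Briand and Hu \cite{BH} and Royer \cite{Roy}; see \cite{HT} for cylindrical noise. It requires only that $\psi$ be uniformly Lipschitz in $z$ and bounded at $z=0$.

\begin{prop}\label{prop:bsde}
For every $\lambda>0$, equation \eqref{eq:bsde} has a unique adapted solution such that $Y$ is continuous and bounded and $\bE\int_0^T|Z|^2\dd t<\infty$ for all $T$. Moreover $|Y|\le\lambda^{-1}\sup|\psi(\cdot,0)|$.
\end{prop}

We set $v(x)=Y(0)$, and record two standard estimates.

\begin{lem}\label{lem:bsde}
\begin{enumerate}
\item Let $(Y,Z)$ be evaluated at $\bW$ as in Remark \ref{rem:transfer}. If $\sigma$ is a bounded stopping time and $\int_\sigma^{\sigma+1}|\theta|^2\dd s\le M$ a.s., then
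\begin{equation}\label{eq:bmo}
\bE\Big[\int_\sigma^{\sigma+1}|Z|^2\dd s\,\Big|\,\cF_\sigma\Big]\le C(1+M).
\end{equation}
\item On the canonical space, let $Y'$ be bounded and satisfy
\[
\dd Y'=(\lambda Y'-\psi(u,Z')+\varrho)\,\dd t+Z'\,\dd\bW
\]
on $[t,T]$. There is a probability $\QQ$, given by a Girsanov transformation on $[t,T]$ with drift bounded by $\sup|r|$, such that
\begin{equation}\label{eq:lin}
|Y(t)-Y'(t)|\le\bE^\QQ\Big[e^{-\lambda(T-t)}|Y(T)-Y'(T)|+\int_t^T|\varrho|\,\dd s\,\Big|\,\cF_t\Big].
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The drift of the bounded process $Y^2$ is
\[
|Z|^2+2Y(\lambda Y-\psi(u,Z)+Z\cdot\theta)\ge\tfrac12|Z|^2-C(1+|\theta|^2),
\]
and \eqref{eq:bmo} follows by localization. For the second point write $\psi(u,Z)-\psi(u,Z')=\theta\cdot(Z-Z')$ on $[t,T]$, with $|\theta|\le\sup|r|$, and set $\theta=0$ elsewhere. Choose $\QQ$ so that $\bW-\int_0^\cdot\theta\,\dd s$ is a Wiener process. Then apply It\^o's formula to $e^{-\lambda s}(Y-Y')$ and localize.
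\end{proof}

For $h>0$ define on the canonical space
\[
\zeta_h(x)=h^{-1}\,\bE\big[v(\bx_h)\,\bW(h)\big].
\]
The expectation is taken coordinatewise, and belongs to $\Xi$ by Bessel's inequality. Let $\zeta(x)=\lim_{j\to\infty}\zeta_{1/j}(x)$ if this limit exists in $\Xi$, and $\zeta(x)=0$ otherwise.

\begin{prop}\label{prop:markov}
The function $v:\cX\to\R$ is continuous and $\zeta:\cX\to\Xi$ is Borel. For every $x\in\cX$,
\[
Y(t)=v(\bx_t)\quad\text{a.s.\ for every }t,\qquad Z(t)=\zeta(\bx_t)\quad\dd t\otimes\PP\text{-a.e.}
\]
\end{prop}

\begin{proof}
For an $\cF_t$-measurable curve $\eta$, let $(u^\eta,Y^\eta,Z^\eta)$ solve the forward and backward equations started from $\eta$ at time $t$. If $\eta_j\to\eta$ a.s., then
\[
\varrho_j=\psi(u^{\eta_j},Z^\eta)-\psi(u^\eta,Z^\eta)
\]
tends to zero in measure on $\Omega\times[t,T]$, and $|\varrho_j|\le C(1+|Z^\eta|)$. So $\varrho_j\to0$ in $L^2(\Omega\times[t,T])$. Apply \eqref{eq:lin} and the Cauchy--Schwarz inequality, and let first $j$ and then $T$ tend to infinity. We obtain $Y^{\eta_j}(t)\to Y^\eta(t)$ in $L^2$.

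It follows that $v$ is continuous, hence that each $\zeta_h$ is continuous and $\zeta$ is Borel. The identity $Y^\eta(t)=v(\eta)$ holds for countably valued $\eta$, by uniqueness and time homogeneity. By the above convergence it holds for all $\eta$. The choice $\eta=\bx_t$ gives $Y(t)=v(\bx_t)$.

Let $Z^*(t)=\sup_{h\le1}h^{-1}\int_t^{t+h}|Z|\,\dd s$. By the Hardy--Littlewood inequality, $Z^*(t)\in L^2(\Omega)$ for a.e.\ $t$. The flow property and \eqref{eq:bsde} give
\begin{align*}
\zeta_h(\bx_t)&=h^{-1}\bE\big[Y(t+h)(\bW(t+h)-\bW(t))\,\big|\,\cF_t\big]\\
&=\bE\Big[h^{-1}\int_t^{t+h}Z\,\dd s\,\Big|\,\cF_t\Big]+E_h .
\end{align*}
Here $E_h$ comes from the drift in \eqref{eq:bsde}, and $|E_h|^2\le Ch\,\bE[(1+Z^*(t))^2\,|\,\cF_t]$ by Bessel's inequality. Lebesgue's differentiation theorem and conditional dominated convergence conclude the proof.
\end{proof}

\begin{rem}
Whenever the identification $Z=\nabla v\,(I-B)Pg$ of \cite[Corollary 7.7]{Mas} holds, $\zeta$ agrees with this gradient along trajectories. That identification is derived from a bound, uniform in time, on the derivative of the state with respect to the initial datum \cite[Proposition 6.1]{Mas}. Such a bound requires a stability condition on $A+f$: by Lemma \ref{lem:R}, it fails when $H=\R$ and $A+f=\Phi(\omega)I$. We do not use it.
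\end{rem}

\section{Regularity of the value function}\label{sec:value}

For $e\in\cX$ put
\[
[e]_1=\int_0^\infty e^{-\lambda t}|e(t)|\,\dd t,\qquad [e]_2=\sup_{n\ge0}\|e\|_{L^2(n,n+1;H)} .
\]
Clearly $[e]_1\le C[e]_2$. In the next estimate, the part of a perturbation which the noise can reproduce is not multiplied by the large parameter $N$.

\begin{prop}\label{prop:modulus}
Assume Hypotheses \ref{hp:lip} and \ref{hp:L}, and $\Phi(\lambda)\ge L$. Let $x,x'\in\cX$ satisfy $x-x'=S*(gk)+e$, where $k\in L^2(0,\infty;\Xi)$ vanishes outside $(0,1)$. Then for every $N\ge1$
\begin{equation}\label{eq:modulus}
|v(x)-v(x')|\le C\big(\|k\|_{L^2}+[e]_2\big)+CN[e]_1+Ce^{-\lambda N}.
\end{equation}
If $\Phi(\lambda)>L$, the last two terms can be omitted.
\end{prop}

\begin{proof}
We may assume that $[e]_2<\infty$ and that $N$ is an integer. On the canonical space let $(u,Y,Z)$ correspond to $x$, and let $u'$ solve
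\[
u'(t)=x'(t)+\int_0^tS(t-s)\big[(f_0(u')+gb(u)+gk)\,\dd s+g\,\dd\bW(s)\big].
\]
Then $u-u'=e+S*(f_0(u)-f_0(u'))$. Set $\theta'=k+b(u)-b(u')$, and fix $\omega\in(0,\lambda]$ with $\Phi(\omega)\ge L$. Extend $R_\omega$ by zero to negative times. By Lemma \ref{lem:R},
\[
\|R_\omega(\cdot-s)\|_{L^2(n,n+1)}\le Ce^{\omega(n-s)},\qquad 0\le s\le n+1 .
\]
Lemma \ref{lem:comparison} and Minkowski's inequality now give the deterministic bound
\begin{multline*}
\|u-u'\|_{L^2(n,n+1)}+\|\theta'\|_{L^2(n,n+1)}\\
\le a_n:=C\Big(\|k\|_{L^2}+[e]_2+\int_0^{n+1}e^{\omega(n-s)}|e(s)|\,\dd s\Big).
\end{multline*}
In particular Remark \ref{rem:transfer} applies to $\bW'=\bW+\int_0^\cdot\theta'\dd s$. Since $f(u')+g\theta'=f_0(u')+gb(u)+gk$, the process $u'$ is the solution of the forward equation starting from $x'$, evaluated at $\bW'$. Let $(Y',Z')$ be the corresponding solution of the backward equation, also evaluated at $\bW'$. Then $Y'(0)=v(x')$, and \eqref{eq:lin} applies with
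\begin{gather*}
\varrho=\psi(u,Z')-\psi(u',Z')+Z'\cdot\theta',\\
|\varrho|\le C(1+|Z'|)(|u-u'|+|\theta'|).
\end{gather*}

Let $\delta_n=\|Y(n)-Y'(n)\|_{L^\infty}$. We claim that
\[
\delta_n\le e^{-\lambda}\delta_{n+1}+Ca_n .
\]
If $a_n>1$, this holds because $Y$ and $Y'$ are bounded. If $a_n\le1$, use \eqref{eq:lin} on $[n,n+1]$. Under $\QQ$, the drift of $\bW'$ has $L^2(n,n+1)$ norm at most $1+\sup|r|$. Hence \eqref{eq:bmo} holds for $Z'$ under $\QQ$, and the Cauchy--Schwarz inequality proves the claim.

Iterating, we find
\[
|v(x)-v(x')|\le Ce^{-\lambda N}+C\sum_{n<N}e^{-\lambda n}a_n .
\]
The choice $\omega=\lambda$ gives \eqref{eq:modulus}. If $\Phi(\lambda)>L$, take $\omega<\lambda$. Then $a_n\le C(\|k\|_{L^2}+e^{\omega n}[e]_2)$, and we let $N\to\infty$.
\end{proof}

\begin{rem}
At the threshold, $v$ can fail to be Lipschitz. Take $H=\R$, $A=0$, $g=0$, $r=0$, $f(u)=\Phi(\lambda)u$ and $\ell=1\wedge|u|$, with $\cU$ a single point. The state starting from $x=\varepsilon K$ is $\varepsilon R_\lambda$. Hence $v(\varepsilon K)-v(0)\ge c\,\varepsilon\log(1/\varepsilon)$ for small $\varepsilon>0$.
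\end{rem}

\section{Synthesis of the optimal control}\label{sec:synthesis}

Given an a.c.s., we evaluate $(Y,Z)$ at the process \eqref{eq:input} and set
\[
D(t)=\ell(u(t),\gamma(t))+Z(t)\cdot r(u(t),\gamma(t))-\psi(u(t),Z(t))\ge0 .
\]
Then $Y(t)=v(\bx_t)$, $Z(t)=\zeta(\bx_t)$ and
\begin{equation}\label{eq:Ycontrolled}
\dd Y=\big(\lambda Y-\ell(u,\gamma)+D\big)\dd t+Z\,\dd W .
\end{equation}
The \emph{closed loop equation} is the system \eqref{eq:state}--\eqref{eq:curve} together with the feedback law
\begin{equation}\label{eq:feedback}
\gamma(t)=\Gamma(u(t),\zeta(\bx_t))\qquad\dd t\otimes\PP\text{-a.e.}
\end{equation}
We begin with the weak formulation.

\begin{thm}\label{thm:weak}
Assume Hypotheses \ref{hp:basic} and \ref{hp:psi}, and let $\lambda>0$ and $x\in\cX$. For every a.c.s.,
\begin{equation}\label{eq:fundamental}
\bJ(x,\gamma)=v(x)+\bE\int_0^\infty e^{-\lambda t}D(t)\,\dd t .
\end{equation}
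Hence $\bJ(x,\gamma)\ge v(x)$, with equality exactly when \eqref{eq:feedback} holds. The closed loop equation has a weak solution, which is unique in law.
\end{thm}

\begin{proof}
Apply It\^o's formula to $e^{-\lambda t}Y$ in \eqref{eq:Ycontrolled}. By \eqref{eq:bmo} the stochastic integral is a martingale, and $Y$ is bounded, so \eqref{eq:fundamental} follows. By Hypothesis \ref{hp:psi}, $D$ vanishes exactly when $\gamma=\Gamma(u,Z)$.

On the canonical space, choose a version of $\theta=r(u,\Gamma(u,Z))$ which is predictable for the uncompleted filtration. By Remark \ref{rem:transfer}, the closed loop equation is equivalent to $\bW=W+\int_0^\cdot\theta(s,\bW)\,\dd s$. As $\theta$ is bounded, Girsanov's theorem gives weak existence and uniqueness in law on each $[0,T]$. These laws are consistent and extend to the whole path space.
\end{proof}

We measure how far a control is from satisfying the feedback law by
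\[
\fd(\gamma)=\bE\int_0^\infty e^{-\lambda t}\Big(D(t)+d\big(\gamma(t),\Gamma(u(t),Z(t))\big)^2\Big)\dd t .
\]
This vanishes exactly for optimal controls. Under \eqref{eq:growth} we have $\fd(\gamma)\le C(\bJ(x,\gamma)-v(x))$. The following estimate is the core of the strong synthesis.

\begin{prop}\label{prop:stability}
Assume Hypotheses \ref{hp:lip} and \ref{hp:L}, and $\Phi(\lambda)\ge L$. There is $\beta_0$ such that, for any two controls $\gamma,\gamma'$ on the same set-up, with the same initial curve, and for all $\beta\ge\beta_0$,
\begin{equation}\label{eq:stability}
\bE\int_0^\infty e^{-2\beta t}d(\gamma(t),\gamma'(t))^2\dd t\le C\big(\fd(\gamma)+\fd(\gamma')\big)+C\exp(-c\beta^{\rho+1/2}).
\end{equation}
The constants do not depend on $\beta$. If $\Phi(\lambda)>L$, the last term can be omitted.
\end{prop}

\begin{proof}
Primes refer to $\gamma'$, and $\Delta$ denotes the difference between an unprimed and a primed quantity. Put $\varepsilon=\fd(\gamma)+\fd(\gamma')$ and
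\[
y=d(\gamma,\gamma'),\qquad F=f(u)-f(u'),\qquad h=r(u,\gamma)-r(u',\gamma').
\]
For $\beta\ge1\vee\lambda$ write $\|w\|_\beta^2=\int_0^\infty e^{-2\beta t}|w|^2\dd t$ and $\tn{w}^2=\bE\|w\|_\beta^2$. Since $y\le1$, $\tn{y}$ is finite.

\smallskip
\emph{First step: the state.}
We have $\Delta u=S*(F+gh)$, which has continuous paths, and $|F|+|h|\le C(|\Delta u|+y)$. By \eqref{eq:S}, $\int_0^\infty e^{-\beta t}\|S(t)\|\dd t\le C\beta^{-\rho}$. Apply Young's inequality on $[0,T]$, absorb the term containing $\Delta u$, and let $T\to\infty$. For large $\beta$ we obtain, path by path,
\begin{equation}\label{eq:step1}
\|\Delta u\|_\beta+\|F\|_\beta\le C\beta^{-\rho}\|y\|_\beta,\qquad\|h\|_\beta\le C\|y\|_\beta .
\end{equation}

Let $\xi(t)=e^{-2\beta t}|\Delta u(t)|^2$. Since $\int_0^\infty e^{-\beta t}\|S(t)\|^2\dd t\le C\beta^{1-2\rho}$, the Cauchy--Schwarz inequality gives
\[
\xi(t)\le C\beta^{1-2\rho}\int_0^te^{-(t-s)}e^{-2\beta s}|F(s)+gh(s)|^2\dd s .
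\]
Thus $\sum_n\sup_{[n,n+1]}\xi\le C\beta^{1-2\rho}\|y\|_\beta^2$. For $q>0$, use \eqref{eq:bmo} at the first time in $[n,n+1]$ at which $\xi$ exceeds $q$. This yields
\[
\bE\int_n^{n+1}\mathbf 1_{\{\xi>q\}}|Z|^2\dd t\le C\,\PP\Big(\sup_{[n,n+1]}\xi>q\Big).
\]
Integrating in $q$, summing in $n$ and using \eqref{eq:step1}, we find
\begin{equation}\label{eq:Zu}
\tn{(1+|Z|)\Delta u}^2\le C\beta^{1-2\rho}\tn{y}^2 .
\end{equation}

\smallskip
\emph{Second step: the process $Y$.}
Fix $t$. The noise cancels in \eqref{eq:curve}, so
\[
\Delta\bx_t=\int_0^tS(t-s+\cdot)\big(F(s)+gh(s)\big)\dd s .
\]
For $\delta\in(0,1]$ let $k=\delta^{-1}\mathbf 1_{(0,\delta)}\int_0^th(s)\,\dd s$. In other words, we spread the past difference of the inputs over a short interval of the future. The remainder $e=\Delta\bx_t-S*(gk)$ is
\begin{multline*}
e(\tau)=\int_0^tS(\tau+t-s)F(s)\,\dd s\\
+\int_0^t\frac1\delta\int_0^\delta\big[S(\tau+t-s)-S(\tau-s')\big]\dd s'\;gh(s)\,\dd s .
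\end{multline*}
By Lemma \ref{lem:S},
\begin{align*}
\|k\|_{L^2}+[e]_2&\le C\delta^{-1/2}\int_0^t(|F(s)|+|h(s)|)\,\dd s,\\
[e]_1&\le C\int_0^t\Big(|F(s)|+\big((t-s)^\rho+\delta^\rho\big)|h(s)|\Big)\dd s .
\end{align*}
Since $\Delta Y(t)=v(\bx_t)-v(\bx_t')$, we may insert these bounds in \eqref{eq:modulus}, path by path. For the norm $\|\cdot\|_\beta$, convolution with $1$ has norm at most $\beta^{-1}$, and convolution with $t^\rho$ has norm at most $C\beta^{-1-\rho}$. Together with \eqref{eq:step1} this gives
\[
\tn{\Delta Y}\le C\beta^{-1}\big(\delta^{-1/2}+N(\beta^{-\rho}+\delta^\rho)\big)\tn{y}+C\beta^{-1/2}e^{-\lambda N}.
\]
Let $1\le m\le\beta$, and choose $\delta=m/\beta$ and $N=\delta^{-\rho-1/2}$. Then
\begin{equation}\label{eq:step2}
\beta\tn{\Delta Y}^2\le Cm^{-1}\tn{y}^2+Ce^{-2\lambda N},
\end{equation}
with $C$ independent of $m$ and $\beta$. If $\Phi(\lambda)>L$, the last term is absent.

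\smallskip
\emph{Third step: the process $Z$.}
Apply It\^o's formula to $e^{-2\beta t}|\Delta Y|^2$, using \eqref{eq:Ycontrolled}. Since $\Delta Y(0)=0$ and $\Delta Y$ is bounded,
\[
\tn{\Delta Z}^2=2(\beta-\lambda)\tn{\Delta Y}^2+2\,\bE\int_0^\infty e^{-2\beta t}\Delta Y\,(\Delta\ell-\Delta D)\,\dd t .
\]
Here $|\Delta\ell|\le C(|\Delta u|+y)$, and the term containing $\Delta D$ is at most $C\varepsilon$. Hence
\begin{equation}\label{eq:step3}
\tn{\Delta Z}^2\le3\beta\tn{\Delta Y}^2+C\beta^{-1}\tn{y}^2+C\varepsilon .
\end{equation}
On the other hand, by \eqref{eq:Gammalip},
\[
y\le d(\gamma,\Gamma(u,Z))+d(\gamma',\Gamma(u',Z'))+C|\Delta Z|+C(1+|Z|)|\Delta u| .
\]
Combining this with \eqref{eq:Zu}, \eqref{eq:step2} and \eqref{eq:step3}, we arrive at
\[
\tn{y}^2\le C\big(m^{-1}+\beta^{1-2\rho}\big)\tn{y}^2+C\varepsilon+C\exp\big(-2\lambda(\beta/m)^{\rho+1/2}\big).
\]
Fix $m$, and then $\beta_0\ge m$, so large that the first term on the right can be absorbed.
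\end{proof}

\begin{lem}\label{lem:approx}
Let $\ell$ and $r$ be Lipschitz on $H\times\cU$, and let $\lambda>0$ and $x\in\cX$. On every set-up there are strong controls $\gamma^j$ with $\fd(\gamma^j)\to0$. In particular, the infimum of $\bJ(x,\cdot)$ over strong controls is $v(x)$.
\end{lem}

\begin{proof}
On the canonical space let $\bar\gamma=\Gamma(u,Z)$. The space $\cU$ is separable, and predictable rectangles generate the predictable $\sigma$-field. Hence $\bar\gamma$ is the limit, in measure on bounded time intervals, of $\cU$-valued step processes $\bar\gamma^j$. On each interval $(t_i,t_{i+1}]$ of a deterministic grid, $\bar\gamma^j$ is a Borel function of the path up to time $t_i$.

On the given set-up we can solve \eqref{eq:state}--\eqref{eq:input} with $\gamma=\bar\gamma^j(\bW)$, one interval after another. This defines a strong control $\gamma^j$, with associated processes $\bW^j,u^j,Z^j,D^j$. The densities in Remark \ref{rem:transfer} are bounded in $L^2$ uniformly in $j$. Therefore
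\[
y_j=d\big(\gamma^j,\Gamma(u^j,Z^j)\big)=d\big(\bar\gamma^j(\bW^j),\bar\gamma(\bW^j)\big)
\]
tends to zero in measure on bounded time intervals. Finally $y_j\le1$ and $D^j\le C(1+|Z^j|)y_j$. So $\fd(\gamma^j)\to0$, by \eqref{eq:bmo} and the Cauchy--Schwarz inequality.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume Hypotheses \ref{hp:basic}, \ref{hp:psi}, \ref{hp:lip} and \ref{hp:L}, and let $\lambda>0$ satisfy
\[
\lambda\,\hat a(\lambda)\ge L .
\]
Then the following holds for every $x\in\cX$ and on every set-up.
\begin{enumerate}
\item There is exactly one control $\gamma^*$ with $\bJ(x,\gamma^*)=v(x)$, and it is strong.
\item The closed loop equation has exactly one solution. It is adapted to the augmented filtration of $W$, and its control is $\gamma^*$.
\item Assume also \eqref{eq:growth}. Let $\gamma$ be a control with $\bJ(x,\gamma)\le v(x)+\varepsilon$, where $0<\varepsilon\le1/2$. Then for all $T>0$
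\[
\bE\int_0^Td(\gamma,\gamma^*)^2\dd t\le
\begin{cases}
Ce^{CT}\varepsilon&\text{if }\lambda\hat a(\lambda)>L,\\[2pt]
C\varepsilon\exp\big(CT\,|\log\varepsilon|^{\frac2{1+2\rho}}\big)&\text{if }\lambda\hat a(\lambda)=L .
\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:stability}, for any two controls and all $\beta\ge\beta_0$,
\begin{equation}\label{eq:final}
\bE\int_0^Td(\gamma,\gamma')^2\dd t\le Ce^{2\beta T}\big(\fd(\gamma)+\fd(\gamma')\big)+C\exp\big(2\beta T-c\beta^{\rho+1/2}\big).
\end{equation}
Since $\rho>1/2$, the last term tends to zero as $\beta\to\infty$. Hence two optimal controls coincide.

Apply \eqref{eq:final} to the controls $\gamma^i,\gamma^j$ of Lemma \ref{lem:approx}. Letting first $i,j\to\infty$ and then $\beta\to\infty$, we see that they form a Cauchy sequence in $L^2(\Omega\times[0,T];\cU)$ for every $T$. As $\cU$ is complete, they converge to a strong control $\gamma^*$. By \eqref{eq:step1} the states converge too, so $\bJ(x,\gamma^*)=\lim_j\bJ(x,\gamma^j)=v(x)$. This proves the first point. The second follows because, by Theorem \ref{thm:weak}, solutions of the closed loop equation correspond exactly to optimal controls.

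For the third point use \eqref{eq:final} with $\gamma'=\gamma^*$ and $\fd(\gamma)\le C\varepsilon$. If $\Phi(\lambda)>L$, the last term is absent and we take $\beta=\beta_0$. Otherwise we take $\beta=\beta_0+(c^{-1}|\log\varepsilon|)^{2/(1+2\rho)}$.
\end{proof}

\begin{cor}
Assume Hypotheses \ref{hp:basic}, \ref{hp:psi} and \ref{hp:lip}. The conclusions of Theorem \ref{thm:main}, with the first of the two rates, hold for every $\lambda>0$ in each of the following cases:
\begin{enumerate}
\item Hypothesis \ref{hp:L} holds with $L\le0$;
\item $H$ is finite dimensional and $g$ is onto.
\end{enumerate}
\end{cor}

\begin{proof}
The first case is clear, since $\Phi(\lambda)>0$. The second reduces to it with $b(u)=g^{-1}(f(u)+\|A\|u)$, where $g^{-1}$ is a linear right inverse of $g$.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

\begin{thm}\label{thm:counter}
Let $a$ be as in Hypothesis \ref{hp:basic}. Let $\lambda>0$, let $p\ge2$ be an even integer and let $L>\Phi(\lambda/(p-1))$. There is a problem with $H$ and $\Xi$ infinite dimensional, $A=0$, $x=0$, $\cU=[-1,1]$ and
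\[
r(u,\gamma)=\gamma\,\sigma(u),\qquad\ell(u,\gamma)=\gamma^p/p+q(u),
\]
with the following properties. The maps $f,\sigma,q$ are $C^1$ with bounded derivatives, $\sigma$ and $q$ are bounded, and $f$ has Lipschitz constant at most $L$. The infimum of $\bJ(0,\cdot)$ over strong controls is not attained, and the closed loop equation has no strong solution.
\end{thm}

In the example the control acts on the $n$th noise coordinate during the time interval $(2^{-n},2^{1-n})$. An unstable variable records a Gaussian functional of that coordinate and amplifies it. Much later, the cost reads this functional with high precision. As a result, the optimal control on each interval is a rapidly oscillating function of what happened on the preceding one.

\begin{proof}
\emph{First step: the coefficients.}
Choose $\omega>\lambda/(p-1)$ with $\Phi(\omega)<L$. Then choose $\kappa\in(0,1)$ and $\vartheta\in(1,1+\kappa/2]$ such that
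\[
(1+\kappa)\lambda/\omega\le p-1-\kappa,\qquad(p-1+\kappa/2)\,\vartheta^{-2}\ge p-1+\kappa/4 .
\]
Put $\varepsilon_n=\exp(-\vartheta^n)$, so that $\varepsilon_{n+1}=\varepsilon_n^\vartheta$. We write $\alpha_n\lesssim\alpha_n'$ if $\alpha_n\le e^{Cn}\alpha_n'$ for some $C$ independent of $n\ge1$. Every positive power of $\varepsilon_n$ decays faster than any exponential in $n$.

Let $t_n=2^{-n}$ and $I_n=(t_n,t_{n-1})$. Fix a nonnegative $\varphi\in C_c^\infty(1,2)$ of unit $L^2$ norm, and set
\[
\varphi_n(t)=2^{n/2}\varphi(2^nt),\qquad\chi_n(t)=-\int_0^\infty a(s)\varphi_n'(t+s)\,\dd s .
\]
The function $\chi_n$ is smooth, vanishes for $t\ge t_{n-1}$, and satisfies $\sup(|\chi_n|+|\chi_n'|)\lesssim1$. Let $P:\R\to\R$ be smooth and $1$-Lipschitz, with $P(s)=s$ for $|s|\le1$ and $P'(s)=0$ for $|s|\ge2$. Put $P_n(s)=2^nP(2^{-n}s)$.

By Lemma \ref{lem:R}, $R_\omega(t)\ge c_\omega e^{\omega t}$ and $1/R_\omega$ has a finite limit at $0$. So the inverse of $t\mapsto\int_0^tR_\omega$, extended affinely to negative arguments, is a $C^1$ Lipschitz function $\ft:\R\to\R$. It satisfies $0\le\ft'\le Ce^{-\omega\ft}$.

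Let $\Xi=\ell^2$, with standard basis $(\mathbf e_n)$, and let $H=\R\times\ell^2\times\ell^2$, with points $u=(\tau,w,y)$. Writing $\ft$ for $\ft(\tau)$, define
\begin{align*}
g\,\mathbf e_n&=(0,2^{-n}\mathbf e_n,0),\qquad\qquad\sigma(u)=\sum_nc_n\varphi_n(\ft)\,\mathbf e_n,\\
f(u)&=\Big(\Phi(\omega)\tau+1,\ 0,\ \Phi(\omega)y+\sum_nc_ne^{\omega\ft}\chi_n(\ft)\,2^nP(w_n)\,\mathbf e_n\Big).
\end{align*}
Here $c_n=e^{-C_0n}$. We take $C_0$ so large that both series converge uniformly together with their derivatives, and that the second has Lipschitz constant at most $L-\Phi(\omega)$.

To define the cost, set
\[
d_n=\int_{I_n}c_n\varphi_n^2\,\big(e^{\lambda t}c_n\varphi_n^2\big)^{1/(p-1)}\dd t,\qquad N_n=\frac{8^n}{d_n\varepsilon_n},
\]
and define $T_n\ge2$ by $e^{-\omega(T_n-2)}=\varepsilon_n^{1+\kappa}$. Since $1\lesssim d_n\lesssim1$, we have $N_n\to\infty$ and
\begin{equation}\label{eq:scales}
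\varepsilon_n^{p-1}e^{\lambda T_n}\lesssim\varepsilon_n^\kappa,\qquad(1+N_{n+1})e^{-\omega T_n}\lesssim\varepsilon_n^{\kappa/2}.
\end{equation}
Take a nonnegative $\varpi\in C_c^\infty(0,1)$ with integral one. Put $\tilde y_n=e^{-\omega\ft}y_n/(c_\omega c_n)$ and
\[
q(u)=-\sum_n\varepsilon_n^{p-1}\,\varpi(\ft-T_n)\,e^{\lambda\ft}\,\sin^{p-1}\!\big(N_{n+1}P_{n+1}(\tilde y_{n+1})\big)\,P_n(\tilde y_n).
\]
On the support of the $n$th term, the gradients of $\ft$, $P_n(\tilde y_n)$ and $P_{n+1}(\tilde y_{n+1})$ with respect to $u$ are $\lesssim e^{-\omega T_n}$. For the derivative in $\tau$ we use here that $|sP_j'(s)|\le2^{j+1}$. By \eqref{eq:scales}, the $n$th term and its gradient are $\lesssim\varepsilon_n^\kappa$. Hence $q$ is bounded and $C^1$ with bounded derivative. Hypotheses \ref{hp:basic} and \ref{hp:psi} hold, and $\ell$ and $r$ are Lipschitz.

\smallskip
\emph{Second step: the cost as a functional of the input.}
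We work on the canonical space, with coordinates $\bW_n$, and write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. Put
\begin{gather*}
G_n(t)=\int_0^tK(t-s)\,\dd\bW_n(s),\\
\xi_n=\int_{I_n}\varphi_n\,\dd\bW_n,\qquad s_n=\sin(N_n\xi_n).
\end{gather*}
Since $a*K=1$, we have $a*G_n=\bW_n$. Therefore
\[
\xi_n=-\int_0^1\varphi_n'\,\bW_n\,\dd t=\int_0^1\chi_nG_n\,\dd t .
\]
The solution of the forward equation is
\[
\tau(t)=\int_0^tR_\omega,\qquad w_n=2^{-n}G_n,\qquad y_n=c_nR_\omega*\big(e^{\omega\,\cdot}\chi_nP_n(G_n)\big).
\]
In particular $\ft(\tau(t))=t$. For $t\ge2$, Lemma \ref{lem:R} gives
\[
\tilde y_j(t)=\int_0^1\Big(1+c_\omega^{-1}e^{-\omega(t-s)}\tilde R_\omega(t-s)\Big)\chi_j(s)P_j(G_j(s))\,\dd s .
\]
The variables $\xi_j$ and $G_j(s)$, $s\le1$, are centered Gaussian with uniformly bounded variances. Applying $P_j$ changes them by at most $C\exp(-c4^j)$ in $L^2$. Since $\vartheta<2$ and $\tilde R_\omega$ is bounded on $[1,\infty)$, it follows that
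\[
\|P_j(\tilde y_j(t))-\xi_j\|_2\lesssim e^{-\omega T_n}\qquad\text{for }j\in\{n,n+1\},\ t\ge T_n .
\]

Write $F=\int_0^\infty e^{-\lambda t}q(u(t))\dd t=\sum_nF_n$, according to the terms of $q$. The variable $F_n$ depends only on the restrictions of $\bW_n$ and $\bW_{n+1}$ to $[0,t_{n-1}]$. By the last estimate and \eqref{eq:scales},
\begin{equation}\label{eq:Fn}
\|F_n\|_\infty\lesssim\varepsilon_n^{p-1},\qquad\big\|F_n+\varepsilon_n^{p-1}s_{n+1}^{p-1}\xi_n\big\|_2\lesssim\varepsilon_n^{p-1+\kappa/2}.
\end{equation}

\smallskip
\emph{Third step: the optimal feedback.}
Let
\[
\bar Y(t)=e^{-\lambda t}Y(t)+\int_0^te^{-\lambda s}q(u(s))\,\dd s,\qquad\bar Z(t)=e^{-\lambda t}Z(t).
\]
Then $\dd\bar Y=-\fh(t,\bar Z)\,\dd t+\bar Z\,\dd\bW$, where $\fh=0$ for $t\ge1$ and
\begin{equation}\label{eq:h}
\fh(t,z)=\min_{|\gamma|\le1}\big\{e^{-\lambda t}\gamma^p/p+\gamma\,c_n\varphi_n(t)z_n\big\},\qquad t\in I_n .
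\end{equation}
The driver $\fh$ is uniformly Lipschitz in $z$, and $|\fh(t,z)|\le C|z_n|^{p/(p-1)}$ on $I_n$. On $[1,\infty)$ the process $\bar Y$ is a bounded martingale with limit $F$. Since $F$ is $\cF_1$-measurable, $\bar Y(1)=F$.

Let $(Y^k,Z^k)$ solve the BSDE on $[0,1]$ with driver $\fh$ and terminal value $F_1+\dots+F_k$. Uniqueness has two consequences.
\begin{enumerate}
\item[(a)] The components $Z^k_j$ vanish for $j>k+1$, because the equation can be solved in the filtration of $\bW_1,\dots,\bW_{k+1}$.
\item[(b)] On $[t_k,1]$ we have $\bar Z=Z^k$, and $Y^l-Y^k=F_{k+1}+\dots+F_l$ for $l>k$. This is because $F_j$ is $\cF_{t_k}$-measurable for $j>k$, and $\fh$ does not depend on $Y$.
\end{enumerate}

Fix $n\ge4$ and $k\in\{n-2,n\}$. We use the $L^4$ estimate for two BSDEs with the same Lipschitz driver \cite[Section 5]{EPQ}. It bounds the difference of the integrands, in $L^4(\Omega;L^2(0,1))$, by a constant times the $L^4$ distance of the terminal values. Thus
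\[
\Big(\bE\Big(\int_0^1|Z^k-Z^{n-3}|^2\dd t\Big)^2\Big)^{1/4}\lesssim\varepsilon_{n-2}^{p-1}.
\]
On $(t_n,t_{n-2})$ the driver involves only the components $n-1$ and $n$, which vanish for $Z^{n-3}$ by (a). So $|\fh(t,Z^k)|\le C|Z^k-Z^{n-3}|^{p/(p-1)}$ on this interval. As $p/(p-1)\le2$, we obtain
\[
\Big\|\int_{t_n}^{t_{n-2}}|\fh(t,Z^k)|\,\dd t\Big\|_2\lesssim\varepsilon_{n-2}^p .
\]
Subtracting the equations for $Y^n$ and $Y^{n-2}$, and using (b) at time $t_{n-2}$, we get
\begin{equation}\label{eq:diff}
F_{n-1}+F_n=(Y^n-Y^{n-2})(t_n)+\int_{t_n}^{t_{n-2}}(Z^n-Z^{n-2})\,\dd\bW+E,
\end{equation}
where $\|E\|_2\lesssim\varepsilon_{n-2}^p$.

Let $\Pi_n:L^2(\Omega)\to L^2(\Omega\times I_n)$ map a random variable to the $n$th component of the integrand in its It\^o representation, restricted to $I_n$. This is a linear contraction. It annihilates the first term on the right of \eqref{eq:diff}, and maps the second to $\bar Z_n$ by (a) and (b). Moreover
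\[
\Pi_n(s_{n+1}^{p-1}\xi_n)=s_{n+1}^{p-1}\varphi_n,\qquad\Pi_n(s_n^{p-1}\xi_{n-1})=0 .
\]
From \eqref{eq:Fn} and \eqref{eq:diff} we conclude that
\[
\big\|\bar Z_n+\varepsilon_n^{p-1}s_{n+1}^{p-1}\varphi_n\big\|_{L^2(\Omega\times I_n)}\lesssim\varepsilon_{n-2}^{p-1+\kappa/2}\le\varepsilon_n^{p-1+\kappa/4}.
\]

By \eqref{eq:h}, on $I_n$ the process $\bar\gamma=\Gamma(u,Z)$ is the projection onto $[-1,1]$ of the odd root $(-e^{\lambda t}c_n\varphi_n\bar Z_n)^{1/(p-1)}$. This root is H\"older continuous with exponent $1/(p-1)$. If $\bar Z_n$ is replaced by its principal part, the root becomes $\varepsilon_ns_{n+1}(e^{\lambda t}c_n\varphi_n^2)^{1/(p-1)}$, which lies in $[-1,1]$ for large $n$. Jensen's inequality and the definitions of $d_n$ and $N_n$ now give, for large $n$,
\begin{equation}\label{eq:drift}
N_n\int_{I_n}c_n\varphi_n^2\,\bar\gamma\,\dd t=8^ns_{n+1}+o_n,\qquad\|o_n\|_2\lesssim\varepsilon_n^{\kappa'},
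\end{equation}
where $\kappa'=\kappa/(4(p-1))$.

\smallskip
\emph{Fourth step: no strong control is optimal.}
By Lemma \ref{lem:approx} and Theorem \ref{thm:weak}, it suffices to show that no strong control satisfies \eqref{eq:feedback}. Suppose that one does, and evaluate the above functionals at its input \eqref{eq:input}. Then $\dd\bW_n=\dd W_n+c_n\varphi_n\bar\gamma\,\dd t$. Let $\eta_n=\int_{I_n}\varphi_n\dd W_n$, a standard Gaussian variable. By \eqref{eq:drift} and Remark \ref{rem:transfer}, for large $n$,
\begin{equation}\label{eq:recursion}
s_n=\sin\big(N_n\eta_n+8^ns_{n+1}+o_n\big),\qquad\bE|o_n|\lesssim\varepsilon_n^{\kappa'} .
\end{equation}
Since the control is strong, $s_n$ and $o_n$ are functions of the restriction of $W$ to $[0,t_{n-1}]$.

We need an elementary estimate. If $\eta$ is standard Gaussian, $N\ge1$, $|M|\ge1$ and $B,B'\in\R$, then
\begin{equation}\label{eq:anti}
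\PP\big(|\sin(M\cos(N\eta+B)+B')|\le\delta\big)\le C\delta^{1/3},\qquad\delta>0,
\end{equation}
with an absolute constant. Indeed, $N\eta+B$ has density at most $1$ modulo $2\pi$. Its cosine therefore has density at most $2(1-s^2)^{-1/2}$, which belongs to $L^{3/2}(-1,1)$. The set $\{s\in[-1,1]:|\sin(Ms+B')|\le\delta\}$ has measure at most $C\delta$, and H\"older's inequality gives \eqref{eq:anti}.

Fix a large $m$. On an extension of the probability space, let $W'$ be obtained from $W$ by replacing $W_m$ with an independent Brownian motion. Primes will denote the same functionals computed from $W'$; they also satisfy \eqref{eq:recursion}. Let $(\cG_t)$ be the filtration of $(W,W')$. The variables
\[
A_n=\tfrac12\,8^n(s_{n+1}-s_{n+1}'),\qquad B_n=\tfrac12\,8^n(s_{n+1}+s_{n+1}')
\]
are $\cG_{t_n}$-measurable, while $(\eta_n,\eta_n')$ is independent of $\cG_{t_n}$. For $n<m$ we have $\eta_n=\eta_n'$, whereas $\eta_m$ and $\eta_m'$ are independent. Hence \eqref{eq:recursion} yields, for large $n<m$,
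\begin{align*}
A_{n-1}&=8^{n-1}\sin(A_n)\cos(N_n\eta_n+B_n)+E_n,\\
A_{m-1}&=\tfrac12\,8^{m-1}\big[\sin(N_m\eta_m+8^ms_{m+1})-\sin(N_m\eta_m'+8^ms_{m+1}')\big]+E_m .
\end{align*}
The errors satisfy $|E_n|\le8^n(|o_n|+|o_n'|)$ for $n\le m$. By Markov's inequality, $\PP(|E_n|>8^{-n})\le C2^{-n}$.

Let $\pi_n=\PP(|\sin A_n|<8^{1-n})$. In the first identity, condition on $\cG_{t_n}$ and apply \eqref{eq:anti} with $M=8^{n-1}\sin A_n$, on the event where $|M|\ge1$. In the second, condition on $\cG_{t_m}$ and $\eta_m'$. We obtain
\[
\pi_{n-1}\le\pi_n+C2^{-n}\quad(n_0<n<m),\qquad\pi_{m-1}\le C2^{-m},
\]
with $n_0$ and $C$ independent of $m$. We can thus fix $n$ such that $\pi_n\le1/2$ for every $m>n$.

On the other hand, $W$ and $W'$ share their first $m-1$ coordinates, and $s_{n+1}$ is a function of $W$. By martingale convergence,
\[
\|s_{n+1}-s_{n+1}'\|_2\le2\,\big\|s_{n+1}-\bE[s_{n+1}\,|\,W_1,\dots,W_{m-1}]\big\|_2\longrightarrow0
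\]
as $m\to\infty$. So $A_n\to0$ in probability and $\pi_n\to1$, which is a contradiction.
\end{proof}

\begin{cor}\label{cor:sharp}
Let $a$ be as in Hypothesis \ref{hp:basic}, and let $\lambda>0$.
\begin{enumerate}
\item Let $L\in\R$. A strong optimal control exists for all problems with kernel $a$ and discount rate $\lambda$ that satisfy Hypotheses \ref{hp:basic}--\ref{hp:L} with constant $L$, and for all initial curves, if and only if $\lambda\hat a(\lambda)\ge L$.
\item Even when $\lambda\hat a(\lambda)>L$, condition \eqref{eq:Gammalip} cannot be replaced by continuity of $\Gamma$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first point, sufficiency is Theorem \ref{thm:main}. For necessity take $p=2$ in Theorem \ref{thm:counter}. That example satisfies all the hypotheses, and also \eqref{eq:growth}, by Remark \ref{rem:convex}. For the second point take $p=4$ and $\Phi(\lambda/3)<L<\Phi(\lambda)$. Then $\Gamma(u,z)$ is the projection of $(-z\cdot\sigma(u))^{1/3}$ onto $[-1,1]$, which is continuous, and all the other requirements of Hypotheses \ref{hp:basic}--\ref{hp:L} are met.
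\end{proof}

\end{document}
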